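# Learning from positive and unlabeled examples: short proofs of the sample size bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PU (positive and unlabeled) learner must find a good classifier without ever seeing a negative label. Mansouri and Ben-David (2025) bounded the number of positive and of unlabeled examples that this takes. We give short proofs of their main bounds. Both realizable lower bounds follow from one application of Markov's inequality, and both agnostic lower bounds follow from two applications of Cauchy–Schwarz. In each case a single construction gives the dimension term and the confidence term together. We also shorten the proofs of the upper bounds and improve the one for covariate shift.

## 1 Introduction

In many classification tasks only one of the two labels gets recorded. A registry, for instance, lists diagnosed patients but does not certify anyone as healthy. PU learning models this by giving the learner a positive sample and an independent unlabeled sample. A lower bound for either sample has to hold however large the other one is, so the supervised lower bounds do not apply as they stand.

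**Setups for PU learning.** Positive examples are *selected completely at random* (SCAR) if they follow the true distribution of the positive class. The setups *selected at random* (SAR) and *positive covariate shift* (PCS) allow them to be biased. A problem is *realizable* if some concept in the class has zero error, and *agnostic* if this is not assumed.

**Our Contributions.** Mansouri and Ben-David [MB25] do not single out one theorem. We take their main theorem to be the sample size bounds for SCAR: their Theorems 1 and 3 and the first theorem of their Section 5.1. These have the longest proofs in that paper.

> **Main theorem** [MB25]. Let a concept class have VC dimension $d$ and claw number $\mathfrak h$. In the SCAR setup, whatever the size of the other sample:
>
> 1. realizable learning needs $\Omega((d+\ln(1/\delta))/\varepsilon)$ positive examples, if $d\ge2$;
> 2. realizable learning needs $\Omega((\mathfrak h+\ln(1/\delta))/\varepsilon)$ unlabeled examples, if $\mathfrak h\ge1$;
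> 3. agnostic learning with class prior $1/2$ needs $\Omega((d+\ln(1/\delta))/\varepsilon^2)$ examples of each kind, if $d\ge4$.
>
> In part 3, $O((d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon^2)$ examples of both kinds suffice.

We prove the three parts in Theorems 1, 2 and 7, with part 3 extended to $d\ge2$. In more detail:

- *Realizable lower bounds.* We generate the samples so that the hidden variables not yet used remain exactly independent and uniform. No posterior has to be estimated.
- *Agnostic lower bounds.* We perturb points in pairs. The likelihood ratio is then a product of independent two-valued factors, and two of its moments give the bound.
- *Upper bounds.* One argument covers realizable SCAR, SAR and PCS. For PCS it improves the dependence on the weight ratio $r$ from $1/r^2$ to $1/r$ and needs no lower bound on the class prior.

The remaining results of [MB25], notably the PCS lower bound and the bound for arbitrary shifts, are not treated here.

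*Table 1: Ingredients of the lower bound proofs.*

| Part | In [MB25] | Here |
|---|---|---|
| 1 | Two Chernoff bounds, two-sided posterior estimates, a second construction for $\ln(1/\delta)$ | Rejection sampling and Lemma 3 |
| 2 | Counting over $\mathfrak h$-subsets, regrouping of samples, a Chernoff bound, a second construction for $\ln(1/\delta)$ | Sampling with replacement and Lemma 3 |
| 3 | A generalized weighted die problem and its optimal rule, Slud's inequality, a Gaussian tail bound, a cited coin lower bound | Hoeffding's inequality and Cauchy–Schwarz (Lemma 8) |

**Related works.** We start with PU learning. Upper bounds for SCAR go back to [LLYL02] in the realizable case and to [dPNS15] for a known class prior. Minimax lower bounds for a different model, in which a single sample is partly labeled, appear in [CKMP23]. Recent work studies smoothed [LMZ26], active [MZB26] and proper positive-only [BMMZ26] learning. We know of no proof of the main theorem other than the original.

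Next we credit the ideas we use. The hard distributions for Theorem 1 are those of [MB25], which follow [EHKV89]. Those for Theorem 2 are a variant of the ones in [MB25]. Exposing a random choice only when it is needed is the principle of deferred decisions [MR95].

The paired perturbation of the uniform distribution is familiar from [Pan08]. Comparing with an experiment in which the data are independent of the parameter underlies the $\chi^2$ forms of Fano's inequality [Gun11, GMS20]. Using a Hamming ball in place of a packing is as in [DW13]. The reverse change of measure, which yields $\ln(1/\delta)$, is standard in bandit lower bounds [KCG16]. Our contribution is to arrange the PU problems so that these elementary tools suffice.

Complete proofs are in the appendix.

## 2 Setting

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$. Write $\mathcal D_{\mathcal X}$ for its marginal, $\alpha=\Pr[y=1]>0$ for its class prior, and $\mathcal D_+$ for the law of $x$ given $y=1$. The error of a classifier $f$ is $\operatorname{err}(f)=\Pr[f(x)\ne y]$.

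A PU learner receives independent samples $S^P\sim\mathcal P^b$ and $S^U\sim\mathcal D_{\mathcal X}^a$ and outputs any $f:\mathcal X\to\{0,1\}$. Unless stated otherwise we work in the SCAR setup, $\mathcal P=\mathcal D_+$.

**Definition 1 (failure).** Given a concept class $\mathcal C$ and an accuracy $\varepsilon$, the learner *fails* if $\operatorname{err}(f)\ge\inf_{c\in\mathcal C}\operatorname{err}(c)+\varepsilon$.

**Notations.** Throughout, $\varepsilon,\delta\in(0,1/16]$, and $\mathcal C$ has VC dimension $1\le d<\infty$. We identify a classifier with the set of points it labels 1. We write $[k]=\{1,\dots,k\}$, $U_B$ for the uniform distribution on $B$, and $\widehat P,\widehat U$ for the empirical distributions of $S^P,S^U$. In the upper bounds, $M\ge1$ is an absolute constant and the usual measurability conditions are assumed.

## 3 Realizable PU Learning: the SCAR Setup

We first bound the number of positive examples.

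**Theorem 1.** *Let $d\ge2$ and $b\le\frac{d-1+\ln(1/\delta)}{64\varepsilon}$. For every $a$, every learner fails with probability greater than $\delta$ on some realizable $\mathcal D$.*

The bound for unlabeled examples uses a parameter introduced in [MB25].

**Definition 2 (claw number).** The claw number of $\mathcal C$ is the largest $\mathfrak h$ with the following property. For every $m\ge\mathfrak h$ there is an $m$-point set $B\subseteq\mathcal X$ all of whose subsets of size $m-\mathfrak h$ have the form $c\cap B$ with $c\in\mathcal C$. It is $0$ if there is no such $\mathfrak h$.

**Theorem 2.** *Let $\mathfrak h\ge1$ and $a\le\frac{\mathfrak h+\ln(1/\delta)}{64\varepsilon}$. For every $b$, every learner fails with probability greater than $\delta$ on some realizable $\mathcal D$.*

Both proofs hide $k$ independent variables from the learner. In Theorem 1 these are the labels of $k$ known points. In Theorem 2 they are the locations of $k$ negative points. In the lemma below, $T$ records how the samples were generated, $I$ indexes the variables exposed in the process, and $W_i$ is a mistake at the $i$-th point.

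**Lemma 3.** *Let $k\ge1$ and $t\le(k+\ln(1/\delta))/8$. Let a discrete random variable $T$ determine a set $I\subseteq[k]$ with*
$$\mathbb E|I|\le t,\qquad \Pr[I=\varnothing]\ge e^{-t}.$$
*Let $W_1,\dots,W_k$ be events. Suppose that, given $T$, those with $i\notin I$ are independent and each has probability at least $1/2$. Then with probability at least $2\delta$, at least $k/4$ of the events occur.*

**Remark 4.** The realizable lower bounds in [MB25] are printed with a leading constant greater than 1 and for all $\varepsilon,\delta\in(0,1)$. Read literally, they are false (see the end of Appendix B). What that paper proves and tabulates are $\Omega$-bounds, whose dimension terms are obtained for $\varepsilon,\delta<1/300$. Our range contains this one.

## 4 Realizable PU Learning: Beyond SCAR

In the SAR setup, $\mathcal P(A)=0$ whenever $\mathcal D_+(A)=0$. In the PCS setup this is required only when $\mathcal D_{\mathcal X}(A)>0$.

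Fix a partition of $\mathcal X$ into $N$ cells, and let $H$ be the union of the cells hit by $S^U$. Let $f$ minimize $\widehat U(c)$ over the concepts $c\in\mathcal C$ that contain all points of $S^P$ lying in $H$. This is Algorithm 1 of [MB25], which builds on [LLYL02] and [BU12].

**Theorem 5.** *Let $c^\star\in\mathcal C$ have zero error and let $r\in(0,1]$. Suppose that every cell $A$ with $\mathcal D_{\mathcal X}(A)>0$ satisfies*
$$\text{(i) }\ \mathcal P(A\setminus c^\star)=0,\qquad \text{(ii) }\ \mathcal P(A\setminus c)\ge r\,\mathcal D_+(A\setminus c)\ \text{ for all }c\in\mathcal C.$$
*Then $\operatorname{err}(f)\le13\varepsilon$ with probability at least $1-4\delta$, provided that*
$$a\ge M\,\frac{N+d\ln(1/\varepsilon)+\ln(1/\delta)}{\varepsilon},\qquad b\ge M\,\frac{d\ln(1/(r\varepsilon))+\ln(1/\delta)}{r\varepsilon}.$$

This contains the SAR and PCS upper bounds of [MB25]. For SAR, take $N=1$, so that (i) is immediate. For PCS, take their partition into boxes. Their margin assumption makes $c^\star$ constant on each box $A$ of positive mass. If the constant is 0, then $\mathcal D_+(A)=0$ and hence $\mathcal P(A)=0$. So (i) holds for either constant.

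In both setups, (ii) is their weight ratio assumption for the set $A\cap(c\triangle c^\star)$. Indeed, this set differs from $A\setminus c$ only inside $A\setminus c^\star$, which is null for both measures.

Their PCS bound has $r^2$ in the denominator for $b$. For $a$, it has $N\ln(N/\delta)/\pi$ in place of $N$, under the extra assumption $\alpha\ge\pi$.

The proof of Theorem 1 also gives their SAR lower bound.

**Corollary 6.** *Let $d\ge2$, $r\in(0,1]$ and $b\le\frac{d-1+\ln(1/\delta)}{64r\varepsilon}$. For every $a$, every learner fails with probability greater than $\delta$ for some realizable $\mathcal D$ and some SAR distribution $\mathcal P\ge r\mathcal D_+$.*

## 5 Agnostic PU Learning

### 5.1 Lower bounds

**Theorem 7.** *Let $d\ge2$. If*
$$\min(a,b)\le\frac{\lfloor d/2\rfloor+\ln(1/\delta)}{1536\,\varepsilon^2},$$
*then every learner fails with probability greater than $\delta$ on some $\mathcal D$ with $\alpha=1/2$. Conversely, when $\alpha=1/2$, $O((d+\ln(1/\delta))/\varepsilon^2)$ examples of both kinds suffice.*

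The condition $d\ge2$ cannot be dropped. The class of the two constant functions has $d=1$, and both are optimal when $\alpha=1/2$.

To prove the lower bound, we make one sample uniform and hide $k$ signs in the other. For $\sigma\in\{\pm1\}^k$ and $\beta\in(0,1/2]$, define distributions on $[k]\times\{\pm1\}$ by
$$Q(i,s)=\frac1{2k},\qquad Q_\sigma(i,s)=\frac{1+\beta s\sigma_i}{2k}.$$

**Lemma 8.** *Let $\sigma$ be uniform, and let $\hat\sigma\in\{\pm1\}^k$ be a possibly randomized guess based on $n$ independent draws from $Q_\sigma$. If $\hat\sigma$ has fewer than $k/4$ wrong coordinates with probability at least $1-\delta$, then $n>\frac{k+\ln(1/\delta)}{24\beta^2}$.*

### 5.2 Upper bounds

The converse in Theorem 7 is the case $\lambda=1$, $\alpha=1/2$ of the following result of [MB25]. Our proof is theirs with its two cases merged.

**Theorem 9.** *Let $\lambda>\alpha$ and $\kappa=(\lambda-\alpha)/\alpha$. Let $f$ minimize $\widehat U(c)+\lambda\widehat P(\mathcal X\setminus c)$ over $\mathcal C$. If $a,b\ge M(d+\ln(1/\delta))/\varepsilon^2$, then with probability at least $1-2\delta$, for all $c\in\mathcal C$,*
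$$\operatorname{err}(f)\le\max(\kappa,1/\kappa)\,\big(\operatorname{err}(c)+2(1+\lambda)\varepsilon\big).$$

The choice $\lambda=1$ requires no knowledge of $\alpha\in(0,1)$ and gives the factor $\max(\alpha,1-\alpha)/\min(\alpha,1-\alpha)$.

## 6 Conclusion

Each SCAR lower bound becomes short once the abundant sample is made independent of the hidden parameter. In the realizable case, the scarce sample then leaves half of the hidden variables untouched with probability at least $4\delta$. In the agnostic case, two moments of its likelihood ratio limit what it reveals.

## Appendix A. Useful Theorems

Besides the Markov and Cauchy–Schwarz inequalities, the lower bounds use three facts:

- $1-x\ge e^{-2x}$ for $x\in[0,1/2]$;
- $\Pr[\operatorname{Bin}(k,\frac12)\ge k/2]\ge1/2$, by symmetry;
- $\Pr[\operatorname{Bin}(k,\frac12)\le k/4]\le e^{-k/8}$, by Hoeffding's inequality [Hoe63].

Only the upper bounds use standard uniform convergence.

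**Theorem 10** (see [LLS01]). *There is an absolute constant $M\ge1$ with the following property. Let $\mathcal F$ be a family of sets of VC dimension at most $d$, and let $\hat\mu$ be the empirical distribution of $n$ independent draws from $\mu$. Each conclusion below holds with probability at least $1-\delta$, simultaneously for all $F\in\mathcal F$.*

*(a) If $n\ge M(d+\ln(1/\delta))/\varepsilon^2$, then $|\mu(F)-\hat\mu(F)|\le\varepsilon$.*

*(b) If $n\ge M(d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon$, then $\mu(F)\le2\hat\mu(F)+\varepsilon$ and $\hat\mu(F)\le2\mu(F)+\varepsilon$.*

## Appendix B. Proofs for Section 3

In each lower bound we choose $\mathcal D$ at random and show that the average failure probability exceeds $\delta$. Some fixed choice of $\mathcal D$ then has the same property. In Appendices B and C, $\rho=4\varepsilon\le1/4$.

**Proof of Lemma 3.** Either $t\le k/4$ or $t\le\frac14\ln(1/\delta)$. In the first case, Markov's inequality gives $\Pr[|I|\le k/2]\ge1/2$. In the second, $\Pr[I=\varnothing]\ge\delta^{1/4}$. Since $\delta\le1/16$, in both cases $|I|\le k/2$ with probability at least $4\delta$.

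Given any such $T$, the number of events that occur stochastically dominates $\operatorname{Bin}(k-|I|,\frac12)$. So it is at least $k/4$ with conditional probability at least $1/2$. ∎

**Proof of Theorem 1.** Let $k=d-1$ and let $x_0,\dots,x_k$ be shattered. The marginal gives mass $1-\rho$ to $x_0$ and $\rho/k$ to each other $x_i$. Label $x_0$ by 1, and label $x_1,\dots,x_k$ by independent fair bits $y_1,\dots,y_k$. Every such $\mathcal D$ is realizable, and $S^U$ is independent of the bits.

Generate each positive example by rejection: draw a point from the marginal, read its label, and repeat until the label is 1. Let $T$ consist of $S^U$ and all these draws with their labels. Let $I$ be the set of $i\in[k]$ for which $y_i$ was read. Each of the $b$ rounds ends at the latest when $x_0$ is drawn, so
$$\mathbb E|I|\le\frac{b\rho}{1-\rho}\le2\rho b,\qquad \Pr[I=\varnothing]=(1-\rho)^b\ge e^{-2\rho b}.$$

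The probability of any given value of $T$ does not depend on the bits it leaves unread. Given $T$, these bits are therefore still independent and fair, while the output $f$ is fixed. Apply Lemma 3 with $t=2\rho b=8\varepsilon b$ and $W_i=\{f(x_i)\ne y_i\}$. With probability at least $2\delta$, the error is at least $\frac k4\cdot\frac\rho k=\varepsilon$. ∎

**Proof of Theorem 2.** Let $k=\mathfrak h$ and fix an integer $m>k(b+1)/\delta$. Take a set of size $m+k$ as in Definition 2, and discard $k$ of its points to obtain $B$. For every $Z\subseteq B$ with $|Z|\le k$, some concept has $c\cap B=B\setminus Z$, since we can pad $Z$ to size $k$ with discarded points.

Draw $z_1,\dots,z_k$ independently from $U_B$ and put $Z=\{z_1,\dots,z_k\}$. Label $Z$ by 0 and $B\setminus Z$ by 1, and take the marginal
$$\mathcal D_{\mathcal X}=(1-\rho)\,U_B+\frac\rho k\sum_{i=1}^kU_{\{z_i\}}.$$
This $\mathcal D$ is realizable, and $\mathcal D_+=U_{B\setminus Z}$.

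An output that is 0 on more than half of $B$ has error at least $(1-\rho)(\frac12-\frac km)>\varepsilon$, so it always fails. Replacing such outputs by the constant 1, we may assume that $f$ is always 1 on at least half of $B$.

Now modify the experiment by drawing $S^P$ from $U_B^b$, independently of the $z_i$. Redrawing the points that fall in $Z$ would restore the true law, so this changes the failure probability by at most $bk/m<\delta$. It remains to show that the learner now fails with probability at least $2\delta$.

Let $T$ consist of both samples and, for each unlabeled example, the mixture component that produced it. Let $I$ be the set of $i$ for which the $i$-th component $U_{\{z_i\}}$ was used. Then
$$\mathbb E|I|\le\rho a,\qquad \Pr[I=\varnothing]=(1-\rho)^a\ge e^{-2\rho a}.$$

The $z_i$ with $i\notin I$ play no part in generating $T$. Given $T$, they are still independent and uniform on $B$, while $f$ is fixed. Apply Lemma 3 with $t=2\rho a=8\varepsilon a$ and $W_i=\{f(z_i)=1\}$. With probability at least $2\delta$,
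$$\operatorname{err}(f)\ge\frac\rho k\sum_{i=1}^kf(z_i)\ge\frac\rho4=\varepsilon.\qquad∎$$

**Details for Remark 4.** The following examples are not used elsewhere. They show that neither theorem can hold with a leading constant of 1 or more.

For positive examples, let $\mathcal C$ consist of all subsets of a two-point domain, and output the set of points of $S^P$. A union bound over nonempty subsets bounds the failure probability by $3e^{-\varepsilon b}$. This is below $\delta$ for $b=\lfloor(2+\ln(1/\delta))/\varepsilon\rfloor$.

For unlabeled examples, let $\mathcal C$ consist of the complements of singletons in $\mathbb N$, so that $\mathfrak h=1$. Label by 0 exactly the points that occur in $S^U$ but not in $S^P$. With $p=\mathcal D_{\mathcal X}$, the expected mass of mislabeled positive points is at most $a\sum_xp(x)^2(1-p(x))^b\le a/b$. For any $\eta\in(0,\varepsilon)$, the failure probability is thus at most $e^{-(\varepsilon-\eta)a}+a/(b\eta)$. This is below $\delta$ for $a=\lfloor(1+\ln(1/\delta))/\varepsilon\rfloor$, small $\eta$ and large $b$.

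## Appendix C. Proofs for Section 4

**Proof of Theorem 5.** The set $\mathcal X\setminus H$ is one of $2^N$ unions of cells, and $S^U$ misses it. Hence $\mathcal D_{\mathcal X}(\mathcal X\setminus H)\le\varepsilon$, except with probability $2^Ne^{-\varepsilon a}\le\delta$.

Almost surely all cells of $H$ have positive mass, so by (i) the concept $c^\star$ is a candidate in the minimization. Thus $f$ exists and $\widehat U(f\setminus c^\star)\le\widehat U(c^\star\setminus f)$.

Condition on $S^U$. The family $\{H\setminus c:c\in\mathcal C\}$ is then fixed and has VC dimension at most $d$, and $\widehat P(H\setminus f)=0$. Theorem 10(b) with accuracy $r\varepsilon$ gives $\mathcal P(H\setminus f)\le r\varepsilon$. Summing (ii) over the cells of $H$ gives $\mathcal D_+(H\setminus f)\le\varepsilon$. Therefore
$$\mathcal D_{\mathcal X}(c^\star\setminus f)\le\mathcal D_{\mathcal X}(\mathcal X\setminus H)+\alpha\,\mathcal D_+(H\setminus f)\le2\varepsilon.$$

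Finally, apply Theorem 10(b) to $S^U$ and the families $\{c\setminus c^\star\}$ and $\{c^\star\setminus c\}$:
$$\mathcal D_{\mathcal X}(f\setminus c^\star)\le2\widehat U(f\setminus c^\star)+\varepsilon\le2\widehat U(c^\star\setminus f)+\varepsilon\le4\,\mathcal D_{\mathcal X}(c^\star\setminus f)+3\varepsilon\le11\varepsilon.$$
So $\operatorname{err}(f)\le13\varepsilon$ outside four events, each of probability at most $\delta$. ∎

**Proof of Corollary 6.** In the proof of Theorem 1, take $\mathcal P=r\mathcal D_++(1-r)U_{\{x_0\}}$. Each round now runs the rejection procedure with probability $r$, and otherwise returns $x_0$. Then $\mathbb E|I|\le2r\rho b$ and $\Pr[I=\varnothing]=(1-r\rho)^b$, so Lemma 3 applies with $t=2r\rho b$. ∎

## Appendix D. Proofs for Section 5

**Proof of Lemma 8.** Let $G$ be the event that fewer than $k/4$ coordinates are wrong. Let $\Pr_0$ and $\mathbb E_0$ refer to the experiment in which the draws $(i_j,s_j)$ come from $Q$ instead of $Q_\sigma$. There $\hat\sigma$ is independent of $\sigma$, so the number of wrong coordinates is $\operatorname{Bin}(k,\frac12)$. Hence $\Pr_0[G]\le e^{-k/8}$ and $\Pr_0[G^c]\ge1/2$.

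The true experiment has density $L=\prod_{j=1}^n(1+\beta s_j\sigma_{i_j})$ with respect to $\Pr_0$. Under $\Pr_0$ the factors are independent and uniform on $\{1-\beta,1+\beta\}$. So
$$\mathbb E_0[L^2]=(1+\beta^2)^n\le e^{\beta^2n},\qquad \mathbb E_0[L^{-1}]=(1-\beta^2)^{-n}\le e^{2\beta^2n}.$$

By assumption, $\mathbb E_0[L\mathbf 1_G]\ge1-\delta$ and $\mathbb E_0[L\mathbf 1_{G^c}]\le\delta$. Cauchy–Schwarz gives
$$(1-\delta)^2\le\big(\mathbb E_0[L\mathbf 1_G]\big)^2\le{\Pr}_0[G]\;\mathbb E_0[L^2]\le e^{-k/8}e^{\beta^2n},$$
$$\tfrac14\le\big(\mathbb E_0[\mathbf 1_{G^c}]\big)^2\le\mathbb E_0[L\mathbf 1_{G^c}]\;\mathbb E_0[L^{-1}]\le\delta\,e^{2\beta^2n}.$$

Multiply the two lines. Since $\delta\le1/16$, we have $(1-\delta)^2/4>1/5$ and $\frac78\ln(1/\delta)>\ln5$. Therefore
$$3\beta^2n>\frac k8+\ln\frac1{5\delta}>\frac{k+\ln(1/\delta)}8.\qquad∎$$

**Proof of Theorem 7.** Let $k=\lfloor d/2\rfloor$ and $\beta=8\varepsilon\le1/2$. Identify a shattered set of $2k$ points with $[k]\times\{\pm1\}$, and choose $\sigma$ uniformly. Set
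$$(\mathcal D_+,\mathcal D_{\mathcal X},\tau)=\begin{cases}(Q_\sigma,\ Q,\ +1)&\text{if }b\le a,\\(Q,\ Q_\sigma,\ -1)&\text{if }a<b.\end{cases}$$
In both cases $\mathcal D_+\le2\mathcal D_{\mathcal X}$. So $\mathcal D(x,1)=\frac12\mathcal D_+(x)$ and $\mathcal D(x,0)=\mathcal D_{\mathcal X}(x)-\frac12\mathcal D_+(x)$ define a distribution with $\alpha=1/2$ and the prescribed $\mathcal D_+$ and $\mathcal D_{\mathcal X}$. At $x=(i,s)$,
$$\mathcal D(x,1)-\mathcal D(x,0)=\mathcal D_+(x)-\mathcal D_{\mathcal X}(x)=\frac{\tau\beta s\sigma_i}{2k}.$$

Thus the best label at $(i,s)$ is 1 exactly when $\tau s\sigma_i=1$, and the other label adds $\beta/(2k)$ to the error. By shattering, some concept uses the best label at every point.

From the output $f$, form the guess $\hat\sigma_i=\tau\,(2f(i,+1)-1)$. It is wrong exactly when $f(i,+1)$ is not the best label. If at least $k/4$ coordinates are wrong, the excess error is at least $\beta/8=\varepsilon$, and the learner fails.

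The sample drawn from $Q$ is independent of $\sigma$ and of the other sample. So $\hat\sigma$ is a randomized guess based on $\min(a,b)$ draws from $Q_\sigma$. By Lemma 8, a failure probability of at most $\delta$ forces
$$\min(a,b)>\frac{k+\ln(1/\delta)}{24\beta^2}=\frac{k+\ln(1/\delta)}{1536\,\varepsilon^2}.$$

For the converse, apply Theorem 9 with $\lambda=\kappa=1$, accuracy $\varepsilon/5$ and confidence parameter $\delta/3$. ∎

**Proof of Theorem 9.** Let $R(c)=\mathcal D_{\mathcal X}(c)+\lambda\mathcal D_+(\mathcal X\setminus c)-\alpha$. Expanding gives
$$R(c)=\Pr[c(x)=1,\,y=0]+\kappa\Pr[c(x)=0,\,y=1].$$
By Theorem 10(a), with probability at least $1-2\delta$ the empirical objective is within $(1+\lambda)\varepsilon$ of $R+\alpha$ on all of $\mathcal C$. Then for every $c\in\mathcal C$,
$$\min(1,\kappa)\operatorname{err}(f)\le R(f)\le R(c)+2(1+\lambda)\varepsilon\le\max(1,\kappa)\big(\operatorname{err}(c)+2(1+\lambda)\varepsilon\big).$$
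Dividing by $\min(1,\kappa)$ gives the claim. ∎
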